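# A Short Proof of the Corrected Hybrid Steepest Descent Theorem for the Split Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Abkar and Shahrosvand (2021) stated that an implicit and an explicit hybrid steepest descent scheme solve a variational inequality over a split fixed point set in uniformly convex and 2-uniformly smooth Banach spaces. We show that this statement is false, and give a short proof of a corrected one. With the sign of the inequality and the parameter ranges corrected, both schemes converge strongly in Hilbert spaces. The same proof works in the original Banach spaces, provided that the operator linking the two spaces is averaged and has the intended fixed points. For spaces of dimension at least three, this proviso can be omitted only if both are Hilbert spaces.

**MSC:** 47H09; 47H10; 47J25
**Keywords:** split fixed point problem; hybrid steepest descent method; strictly pseudo-contractive mapping; asymptotic center; Birkhoff orthogonality

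## 1. Introduction

Consider real Banach spaces $E_1,E_2$, a bounded linear operator $A:E_1\to E_2$, and mappings $T:E_1\to E_1$ and $S:E_2\to E_2$. The split fixed point problem asks for a point of

$$\Omega=\{x\in Fix(T):Ax\in Fix(S)\}.$$

Censor and Segal [1] studied it in Hilbert spaces as an extension of the split feasibility problem [2]. One can select a particular solution by a variational inequality and approximate it by Yamada's hybrid steepest descent method [3]. Jung [4] did this for split feasibility, and Ansari, Rehan and Wen [5] gave related schemes for split fixed points.

Abkar and Shahrosvand [6] considered strict pseudo-contractions $T,S$ on uniformly convex and 2-uniformly smooth spaces. For a Lipschitzian $V$ and a Lipschitzian, strongly monotone $F$, put

$$T_\alpha=I-\alpha(I-T),\quad U=I-\gamma J_1^{-1}A^*J_2(I-S)A,\quad W=T_\alpha UT_\alpha,\quad B=\mu F-\sigma V. \tag{1.1}$$

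(The last factor $A$ of $U$ is missing from their displayed schemes but is present in their proofs.) Their two schemes are

$$x_t=W(x_t-tBx_t), \tag{1.2}$$

$$z_{n+1}=W(z_n-t_nBz_n). \tag{1.3}$$

Their main result, Theorem 3.1, and its explicit version, Theorem 3.5, assert strong convergence to a solution of

$$x^*\in\Omega,\qquad \langle\sigma Vx^*-\mu Fx^*,J_1(p-x^*)\rangle\le0\quad\forall p\in\Omega, \tag{1.4}$$

except that the inequality is printed there with $\ge$.

**Question:** How much of this assertion is true, and how simply can that part be proved?

The assertion cannot be proved at its printed strength, because it is false. The sign and the ranges of $\gamma$ and $t$ need correction even in Hilbert spaces (Example 3.7). More seriously, in $\ell_4^3$ problem (1.4) may have no solution with either sign (Example 3.5). We prove convergence of both schemes under the condition

$$U\text{ is averaged}\quad\text{and}\quad Fix(U)=A^{-1}(Fix(S)). \tag{H}$$

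The proofs in [6] treat both properties as automatic. We verify them when both spaces are Hilbert spaces, $S$ is $\beta$-strictly pseudo-contractive and $0<\gamma<2\beta/\|A\|^2$. We also show that the unconditional theorem fails whenever one of the spaces is a non-Hilbert space of dimension at least three. Chidume [7] found a different obstruction in a related paper, whose assumption on the smoothness constant forces a Hilbert space.

The shortest earlier route to the corrected theorem that we know has three parts.

1. One proves Reich's extension [8] of Browder's theorem [9] on the implicit scheme with a constant anchor. Morales [10] minimizes an asymptotic radius along a sequence, extracts a convergent subsequence, and compares cluster points; see [11, Section 3].
2. One deduces convergence of Halpern's iteration for strongly nonexpansive mappings [12, 13]. Aoyama and Toyoda [13] use Maingé's lemma [14] to show that the error converges, and then Xu's lemma [15] to show that its limit is zero.
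3. One passes from a constant anchor to a general $B$ by a comparison argument, as in [16, 17].

The first two parts cover more spaces than we need, and in our setting the route can be shortened. We retain Morales's use of Edelstein's asymptotic center [18], but take the center $q$ of the *whole net*. A small step from $q$ in the direction $-Bq$ would decrease the asymptotic radius if that radius were positive. So the radius is zero, which is the required convergence. No subsequences, Banach limits, demiclosedness principle, dual variational inequality or comparison argument are needed. The explicit scheme follows from the same basic inequality, without a lemma on recursive sequences. There we use a limiting argument of Shioji and Takahashi [19] and a variant of Maingé's idea of examining only the indices at which descent fails.

## 2. Preliminaries

Throughout, $E$ is a nonzero real uniformly convex and 2-uniformly smooth Banach space. Its duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space is reflexive, and $J$ is a homogeneous bijection onto $E^*$ that is uniformly continuous on bounded sets.

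We use two standard inequalities [20]. First, with $K=2m^2\ge1$, where $m$ is the smoothness constant,

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2. \tag{2.1}$$

Second, for each $r>0$ there is a continuous, strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that

$$\|(1-\lambda)x+\lambda y\|^2\le(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)g(\|x-y\|) \tag{2.2}$$

for $\|x\|,\|y\|\le r$ and $\lambda\in[0,1]$. In a Hilbert space both are identities, with $J=I$, $K=1$ and $g(s)=s^2$.

A mapping is *averaged* if it equals $(1-\lambda)I+\lambda G$ with $0<\lambda<1$ and $G$ nonexpansive. We call $F$ *$\eta$-strongly monotone* if $\langle Fx-Fy,J(x-y)\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$. We call $T$ *$\xi$-strictly pseudo-contractive*, where $0<\xi<1$, if for all $x,y$,

$$\langle(I-T)x-(I-T)y,J(x-y)\rangle\ge\xi\|(I-T)x-(I-T)y\|^2.$$

The next four lemmas are known in substance. We prove them so that the convergence argument rests only on the facts above and the contraction principle.

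**Lemma 2.1** (cf. [21]). *Let $R_1,\dots,R_d:E\to E$ be averaged with a common fixed point $p$, and let $W=R_d\cdots R_1$. Then $Fix(W)=\bigcap_iFix(R_i)$. If $\{y_n\}$ is bounded and $\|y_n-p\|^2-\|Wy_n-p\|^2\to0$, then $y_n-Wy_n\to0$.*

*Proof.* Write $R_i=(1-\lambda_i)I+\lambda_iG_i$, so that $G_ip=p$. For $\|y-p\|\le r$, put $y^0=y$ and $y^i=R_iy^{i-1}$. Apply (2.2) to $y^{i-1}-p$ and $G_iy^{i-1}-p$, and sum over $i$:

$$\sum_{i=1}^d\lambda_i(1-\lambda_i)\,g\big(\|y^i-y^{i-1}\|/\lambda_i\big)\le\|y-p\|^2-\|Wy-p\|^2.$$

If the right side vanishes, or tends to zero, then so does each $y^i-y^{i-1}$. This gives both assertions. ∎

**Lemma 2.2** (cf. [22]). *If $T:E\to E$ is $\xi$-strictly pseudo-contractive and $0<\alpha<2\xi/K$, then $T_\alpha$ is averaged.*

*Proof.* Put $a=2\xi/K$ and $w=(I-T)x-(I-T)y$. By (2.1),

$$\|T_ax-T_ay\|^2\le\|x-y\|^2-a(2\xi-Ka)\|w\|^2=\|x-y\|^2.$$

Now $T_\alpha=(1-\alpha/a)I+(\alpha/a)T_a$. ∎

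**Lemma 2.3** (cf. [23, 24]). *Let $E_1,E_2$ be Hilbert spaces, let $A\ne0$, and let $S$ be $\beta$-strictly pseudo-contractive with $A^{-1}(Fix(S))\neq\emptyset$. If $0<\gamma<2\beta/\|A\|^2$, then* (H) *holds.*

*Proof.* Put $D=A^*(I-S)A$ and $w=(I-S)Ax-(I-S)Ay$. Then

$$\langle Dx-Dy,x-y\rangle\ge\beta\|w\|^2\ge\frac{\beta}{\|A\|^2}\|Dx-Dy\|^2.$$

The computation in Lemma 2.2 shows that $U=I-\gamma D$ is averaged. Clearly $D$ vanishes on $A^{-1}(Fix(S))$. Conversely, if $Dx=0$, choosing $y$ in that set gives $(I-S)Ax=w=0$. ∎

**Lemma 2.4** (cf. [3]). *Let $V:E\to E$ be $l$-Lipschitzian, and let $F:E\to E$ be $k$-Lipschitzian and $\eta$-strongly monotone. Suppose that*

$$0<\mu<2\eta/k^2,\qquad 0<\sigma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu k^2)}. \tag{2.3}$$

*Then $B=\mu F-\sigma V$ is $L$-Lipschitzian and $c$-strongly monotone, where $L=\mu k+\sigma l$ and $c=\mu\eta-\sigma l>0$. For $0\le t\le\bar t:=c/(KL^2)$, we have $ct\le1$, and $I-tB$ is $(1-ct/2)$-Lipschitzian.*

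*Proof.* Since $\eta\le k$, the square root in (2.3) is at least $1-\mu\eta$. Hence $\sigma l<\tau\le\mu\eta$ and $0<c\le L$. The two properties of $B$ follow from the definitions. By (2.1), the square of the Lipschitz constant of $I-tB$ is at most

$$1-2ct+KL^2t^2\le1-ct\le(1-ct/2)^2.\qquad ∎$$

The last fact is the classical characterization of inner product spaces by the symmetry of Birkhoff orthogonality. It is used only in Theorem 3.6.

**Lemma 2.5** ([25, 26]). *If $\dim E\ge3$ and $\langle a,Je\rangle=0$ always implies $\langle e,Ja\rangle=0$, then $E$ is a Hilbert space.*

## 3. The Main Result

We use the notation (1.1) and the following *standing assumptions*.

- $E_1,E_2$ are real uniformly convex and 2-uniformly smooth Banach spaces with duality mappings $J_1,J_2$, and $A:E_1\to E_2$ is bounded, linear and nonzero.
- $T$ and $S$ are $\xi$- and $\beta$-strictly pseudo-contractive, respectively, and $\Omega\neq\emptyset$.
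- $F,V,\mu,\sigma$ are as in Lemma 2.4, with $E=E_1$.
- $\gamma>0$ and $0<\alpha<\xi/m^2$, where $m$ is the smoothness constant of $E_1$.

The hypotheses of [6] are these, together with $\alpha<\xi/(2m^2)$ and $\gamma<2\beta/\|A\|^4$.

**Theorem 3.1.** *In addition to the standing assumptions, suppose that $E_1,E_2$ are Hilbert spaces and $\gamma<2\beta/\|A\|^2$, or, more generally, that* (H) *holds. Then (1.2) has a unique solution $x_t$ for each $t\in(0,\bar t\,]$. As $t\to0^+$, the net $\{x_t\}$ converges strongly to a solution $x^*$ of (1.4).*

*Proof.* Write $J=J_1$. By Lemmas 2.1–2.3, $W$ is nonexpansive and $Fix(W)=\Omega$. By Lemma 2.4, $W(I-tB)$ is a contraction, so $x_t$ exists and is unique. Moreover,

$$\|W(x-tBx)-p\|\le(1-ct/2)\|x-p\|+t\|Bp\|\qquad(x\in E_1,\ p\in\Omega). \tag{3.1}$$

Thus $\|x_t-p\|\le2\|Bp\|/c$. Consequently $M=\frac K2\sup_t\|Bx_t\|^2$ is finite, and $\|x_t-Wx_t\|\le t\|Bx_t\|\to0$.

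Nonexpansiveness and (2.1) give the basic inequality

$$\|W(x-tBx)-Wy\|^2\le\|x-y\|^2-2t\langle Bx,J(x-y)\rangle+Kt^2\|Bx\|^2 \tag{3.2}$$

for all $x,y\in E_1$. Taking $x=x_t$ and $y=p$, we obtain

$$\langle Bx_t,J(x_t-p)\rangle\le Mt\qquad(p\in\Omega). \tag{3.3}$$

Define

$$\varphi(y)=\limsup_{t\to0^+}\|x_t-y\|^2.$$

This function is continuous, convex and coercive on a reflexive space, so it has a minimizer $q$. The minimizer is unique, since by (2.2) the midpoint of two distinct minimizers would give a smaller value. From $\|x_t-Wq\|\le\|x_t-Wx_t\|+\|x_t-q\|$ we get $\varphi(Wq)\le\varphi(q)$. Hence $Wq=q$, that is, $q\in\Omega$.

Strong monotonicity and (3.3) now give $\langle Bq,J(x_t-q)\rangle\le Mt-c\|x_t-q\|^2$. For $0<s<1/(2c)$, inequality (2.1) therefore yields

$$\|x_t-(q-sBq)\|^2\le(1-2cs)\|x_t-q\|^2+2sMt+Ks^2\|Bq\|^2.$$

Take upper limits as $t\to0^+$ and use the minimality of $q$:

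$$\varphi(q)\le\varphi(q-sBq)\le(1-2cs)\varphi(q)+Ks^2\|Bq\|^2.$$

Thus $2c\,\varphi(q)\le Ks\|Bq\|^2$ for all small $s>0$. So $\varphi(q)=0$, which says that $x_t\to q$. Letting $t\to0^+$ in (3.3) gives (1.4) with $x^*=q$. ∎

**Remark 3.2.** The solution of (1.4) is unique: adding the inequalities for two solutions $q,q'$ gives $c\|q-q'\|^2\le0$. In the Hilbert case the net exists for all $t\in(0,1]$. Indeed, $I-\mu F$ is then $(1-\tau)$-Lipschitzian, so $I-tB=(1-t)I+t(I-\mu F+\sigma V)$ is $(1-t(\tau-\sigma l))$-Lipschitzian.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, let $\{t_n\}\subset[0,1]$ satisfy $t_n\to0$ and $\sum_nt_n=\infty$. For every $z_1\in E_1$, the sequence (1.3) converges strongly to the same point $x^*$.*

*Proof.* **Step 1.** Let $\{y_j\}$ be bounded, with $y_j-Wy_j\to0$. For fixed $t\in(0,\bar t\,]$, inequality (3.2) with $x=x_t$ and $y=y_j$ gives

$$\limsup_j\langle Bx_t,J(x_t-y_j)\rangle\le Mt.$$

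Let $t\to0^+$. Since $x_t\to x^*$ and $J$ is uniformly continuous on bounded sets, the pairings converge uniformly in $j$. Hence

$$\limsup_j\langle Bx^*,J(x^*-y_j)\rangle\le0. \tag{3.4}$$

**Step 2.** Discarding finitely many terms, assume that $t_n\le\bar t$. By (3.1),

$$\|z_{n+1}-x^*\|\le\max\{\|z_n-x^*\|,\,2\|Bx^*\|/c\}.$$

So $\{z_n\}$ is bounded, and $\|z_{n+1}-Wz_n\|\le t_n\|Bz_n\|\to0$. Put $a_n=\|z_n-x^*\|^2$ and $M'=K\sup_n\|Bz_n\|^2$. By (3.2) and strong monotonicity,

$$a_{n+1}\le(1-2ct_n)a_n+2t_n\langle Bx^*,J(x^*-z_n)\rangle+M't_n^2. \tag{3.5}$$

**Step 3.** Let $N=\{n:a_{n+1}>(1-ct_n)a_n\}$. If $N$ is finite, then $a_n\to0$ because $\sum_nt_n=\infty$.

Suppose that $N$ is infinite. As $n\to\infty$ in $N$,

$$0\le a_n-\|Wz_n-x^*\|^2=a_n-a_{n+1}+o(1)\le ct_na_n+o(1)\to0.$$

By Lemma 2.1, $z_n-Wz_n\to0$ along $N$. For $n\in N$, inequality (3.5) forces $t_n>0$ and

$$ca_n<2\langle Bx^*,J(x^*-z_n)\rangle+M't_n.$$

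Thus $a_n\to0$ along $N$ by (3.4), and then $a_{n+1}\to0$ along $N$ by (3.5). Finally, $a_{n+1}\le a_n$ for $n\notin N$. So for every $n>\min N$ we have $a_n\le a_{j+1}$, where $j$ is the largest element of $N$ below $n$. Since $j\to\infty$ with $n$, we conclude that $a_n\to0$. ∎

**Remark 3.4.** In Hilbert spaces, let $G$ be firmly nonexpansive and $S$ nonexpansive. The choice $T=2G-I$ and $\alpha=\xi=\beta=\frac12$ gives $T_\alpha=G$. We thus recover Theorems 3.3 and 3.7 of [6], with the sign in (1.4) and $0<\gamma<1/\|A\|^2$.

Condition (H) also has non-Hilbert instances. By Lemma 2.2, it holds whenever $E_1=E_2$, $A=I$ and $0<\gamma<\beta/m^2$.

It remains to show that the corrections are needed. From now on we take

$$F=I,\qquad V\equiv u,\qquad k=\eta=\mu=\sigma=1,\qquad l=\tfrac34,$$

where $u\in E_1$. Then (2.3) holds with $\tau=1$, and $Bx=x-u$. Note that the mappings $I$ and $0$ are strictly pseudo-contractive with every constant in $(0,1)$.

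**Example 3.5.** Let $E_1=\ell_4^3$, $E_2=\mathbb R$, $Av=v_1+v_2+v_3$, $T=I$, $S=0$ and $u=(1,0,0)$. All hypotheses of [6] hold for small $\alpha,\gamma$, and $\Omega=\ker A$.

Suppose that $x^*$ solves (1.4), with either sign, and put $w=u-x^*$. Since $\Omega$ is a subspace, $\langle w,J_1v\rangle=0$ for every $v\in\Omega$. For $v\neq0$, the functional $J_1v$ is a positive multiple of $(v_1^3,v_2^3,v_3^3)$. The choices $v=(1,-1,0)$, $(1,0,-1)$ and $(1,1,-2)$ give

$$w_1=w_2=w_3,\qquad w_1+w_2-8w_3=0.$$

Hence $w=0$ and $x^*=u\notin\Omega$, a contradiction. The limit described in Theorems 3.1 and 3.5 of [6] therefore does not exist.

This failure can be traced to Lemma 2.1 of [6], which asserts that $A^*J_2A=\|A\|^2J_1$. Pairing this identity with $x$ would give $\|Ax\|=\|A\|\|x\|$ for every $A$ and $x$. The proof in [6] that $U$ is averaged depends on that identity.

**Theorem 3.6.** *Let $E_1,E_2$ be nonzero real uniformly convex and 2-uniformly smooth Banach spaces. Suppose that one of them has dimension at least three and is not a Hilbert space. Then there are data satisfying the standing assumptions, with $\|A\|=1$ and $T=I$, for which the following holds for every $\gamma>0$. Neither a net satisfying (1.2) nor the sequence (1.3) with $z_1=u$ converges to a solution of (1.4), with either sign.*

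*Proof.* By Lemma 2.5, the space in question contains unit vectors $a,e$ with $\langle a,Je\rangle=0$ and $\langle e,Ja\rangle>0$. Since $T=I$, we have $W=U$.

*Case 1: $a,e\in E_1$.* Choose a unit vector $b\in E_2$, and set $Ax=\langle x,J_1e\rangle b$, $S=0$ and $u=e$. The range of $A^*$ is $\mathbb RJ_1e$, so $Ux-x\in\mathbb Re$ for all $x$. It follows from (1.2) and (1.3) that every $x_t$ and every $z_n$ lies in $\mathbb Re$. This line meets $\Omega=\ker A$ only at $0$. But $0$ does not solve (1.4) with either sign, because $\pm a\in\Omega$ and $\langle e,J_1a\rangle\ne0$.

*Case 2: $a,e\in E_2$.* By (2.1) in $E_2$, we have $\rho:=\|a-se\|<1$ for some small $s>0$. Define $Sy=\langle y,J_2a\rangle(a-se)$. Then $S$ is linear with $\|S\|=\rho$, so $Fix(S)=\{0\}$. It is strictly pseudo-contractive, since

$$\langle(I-S)y,J_2y\rangle\ge(1-\rho)\|y\|^2\ge\tfrac{1-\rho}{4}\|(I-S)y\|^2.$$

Choose $f\in E_1^*$ of norm one and put $Ax=f(x)a$. Then $(I-S)Ax=sf(x)e$ and $A^*J_2e=0$. Hence $U=I$, while $\Omega=\ker f$. For $u\notin\ker f$, both schemes are constantly equal to $u\notin\Omega$. ∎

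The second half of (H) holds in Example 3.5, and the first half holds in Case 2. Thus neither half can be dropped.

**Example 3.7.** The following Hilbert space data satisfy all hypotheses of [6].

(a) *The sign.* Take $E_1=E_2=\mathbb R$, $A=T=I$, $S=P_{[0,1]}$, $\beta=\gamma=\frac12$ and $u=2$. By Theorems 3.1 and 3.3, both schemes converge to $1$. The printed inequality $(2-1)(p-1)\ge0$ fails at $p=0\in\Omega$.

(b) *The range $\gamma<2\beta/\|A\|^4$.* This range is contained in ours when $\|A\|\ge1$, but can be too large otherwise. Regard $E_1=E_2=\mathbb C$ as a real Hilbert space, and put

$$Tz=\tfrac{-1+i}{2}z,\qquad Sz=-8iz,\qquad Az=\tfrac16z.$$

We may take $\xi=\frac35$, $\beta=\frac1{65}$, $\alpha=\frac12$ and $\gamma=36<2\beta/\|A\|^4$. Then $T_\alpha z=\frac{1+i}{4}z$ and $Uz=-8iz$, so $W=I$. With $z_1=u=1$, both schemes are constantly $1$, whereas $\Omega=\{0\}$.

(c) *The range $0<t<1/(\tau-\sigma l)$.* In [6] the net is claimed to exist on this whole interval, which here is $(0,4)$. Take $E_1=E_2=\mathbb R$, $A=T=I$, $S=0$, $\beta=\frac9{10}$, $\gamma=\frac32$ and $u=1$. Then $Wx=-x/2$. At $t=3$, equation (1.2) reads $x_t=x_t-\frac32$, which has no solution.
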